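# How Much Rounding Can the Marginal Likelihood Tolerate in Determining the Number of States of a Gaussian Hidden Markov Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian hidden Markov model with unequal variances has an unbounded likelihood. Chen, Fuh and Kao (2024) select its number of states by marginal likelihood, relying on the variance prior to suppress degenerate states. We determine how far this works when the $n$ observations are rounded to a grid of mesh $h$. We assume univariate emissions, a positive true transition matrix, fixed hyperparameters, a fixed upper bound on the order, and $h\le n^{-a}$ for some $a>0$.

With inverse-gamma variances and flat Dirichlet rows, the estimator is consistent when $nh^3$ stays below an explicit constant. It overestimates when $nh^3$ stays above a second constant, and it returns the largest order allowed when $nh^3\to\infty$. The ratio of the two constants is at most the true order. They coincide for independent data, and for the version of the estimator that ignores dependence.

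A variance prior with tail $\exp(-\beta\sigma^{-\gamma})$, $0<\gamma\le7$, has critical mesh $n^{-1/(1+\gamma)}$. The improvement then stops. If $\gamma>7$, or if the prior keeps the transition probabilities away from zero, the critical mesh is $(\log n/n)^{1/8}$, provided the upper bound is at least twice the true order.

## 1 Introduction

Hidden Markov models (HMMs) with Gaussian emissions are a standard description of noisy recordings of a system that jumps among finitely many states. The number of states, or order, is often the quantity of scientific interest. When each state has its own variance, the likelihood has no maximum. Chen, Fuh and Kao (2024), CFK below, therefore choose the order by marginal likelihood.

Their theory concerns exact real numbers. Recorded data lie on a grid, so a long record contains many ties, and a state with a tiny variance can exploit them. This paper finds the coarsest grid on which the method remains consistent, and how much a stronger prior can improve on it.

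### 1.1 Model and Notations

Let $\varphi$ be the standard normal density, and let $f(y|\theta)=\sigma^{-1}\varphi((y-m)/\sigma)$ for $\theta=(m,\sigma)$. A $K$-state HMM has parameter $\boldsymbol\phi=(Q;\theta_1,\dots,\theta_K)$, with $Q$ in the set $\mathcal Q_K$ of positive transition matrices. Its likelihood is
$$p(y_{1:n}|\boldsymbol\phi)=\sum_{x_{1:n}}P_Q(x_{1:n})\prod_{t=1}^n f(y_t|\theta_{x_t}),$$
where $P_Q$ is the law of the stationary chain. The set of matrices with all entries at least $\epsilon$ is $\mathcal Q_K^\epsilon$.

The process $(X_t,Y_t)$ is an HMM with $K^*$ states, parameter $(Q^*;\theta_1^*,\dots,\theta^*_{K^*})$ and invariant law $\mu^*$. Its marginal density is $f^*=\sum_i\mu_i^*f(\cdot|\theta_i^*)$. We observe only $Z_t$, the point of $h\mathbb Z$ nearest to $Y_t$, where $h=h_n$.

### 1.2 Brief Literature Review

The closest work is CFK. Their consistency theorem is stated for exact observations and for transition priors supported on $\mathcal Q_K^\epsilon$. Their software uses flat Dirichlet rows and inverse chi-squared variances. They also propose a version that ignores the Markov dependence. Gassiat and Rousseau (2014) and van Havre et al. (2016) study overfitted Bayesian HMMs for exact observations, under priors that penalize slowly mixing chains. The use of an inverse-gamma penalty against degeneracy in normal mixtures is analysed by Ciuperca, Ridolfi and Idier (2003).

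Two qualitative warnings are known. Fernández and Steel (1999) showed that rounding can make a marginal likelihood infinite even under a proper prior, and proposed treating each observation as a set. Cai, Campbell and Broderick (2021) showed that a fixed misspecification can make the posterior number of mixture components diverge. We know of no earlier result that locates the boundary between consistency and inconsistency of order selection in terms of $n$ and $h$.

Several of our tools are classical. The effect of rounding on moments goes back to Sheppard (1898). The scale $n^{-1/8}$ for splitting a normal state with free variance appears in Kasahara and Shimotsu (2018) and the mixture literature cited there. Bounding a marginal likelihood by a test and the prior mass of a neighbourhood follows Chambaz and Rousseau (2008) and Rousseau and Mengersen (2011). Our proofs do not use the theorems of CFK.

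### 1.3 Ties in Gaussian Hidden Markov Models

With exact data, a collapsing state fits one observation. It gains about $\log(1/\sigma)$ in log-likelihood, whereas an inverse-gamma prior charges $\beta/\sigma^2$. With rounded data, a state of width comparable to $h$ fits of order $nh$ tied observations, for a charge of order $h^{-2}$. The marginal likelihood stays finite, but the prior loses once $nh^3$ is large.

Rounding also makes each emission law slightly platykurtic. A pair of nearby states imitates this without any small variance. This second effect limits what a variance prior can achieve.

### 1.4 Outline

Section 2 defines the estimator. Section 3 states the thresholds, illustrates the proof and treats mixture models. Section 4 discusses the choice of priors and a remedy, and Section 5 concludes. Appendix A derives the theorems from four lemmas. Appendix B proves the lemmas and the remaining statements.

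### 1.5 Contributions

Under the conditions of Section 3.1, we obtain the following.

1. For flat transition priors and variance tails $\exp(-\beta\sigma^{-\gamma})$ with $\gamma\le7$, the critical mesh is $n^{-1/(1+\gamma)}$. We give explicit bounds on the constant, and the growth of the Bayes factors beyond the threshold.
2. The constant is exact for independent data and for the mixture version of the estimator.
3. None of the priors considered tolerates a mesh of larger order than $(\log n/n)^{1/8}$ when $2K^*$ states are allowed. Lighter variance tails and truncated transition priors attain this order.

## 2 Model Selection from Rounded Data

Under the prior $\Pi_K$, the matrix $Q$ has density $\nu_K$. Independently of it and of each other, the means $m_k$ follow a fixed normal law and the standard deviations $\sigma_k$ have density $\pi$. For a fixed $\overline K>K^*$, the estimator is
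$$\hat K_n=\arg\max_{1\le K\le\overline K}\,p_K,\qquad p_K=\int p(Z_{1:n}|\boldsymbol\phi)\,\Pi_K(d\boldsymbol\phi).$$
This is the estimator of CFK applied to the recorded values. As in their theory, the hyperparameters do not depend on the data.

## 3 Theoretical Study of the Estimator

### 3.1 Thresholds for Consistency

We use the following conditions.

1) All entries of $Q^*$ are positive, and the $\theta_i^*$ are distinct.

2) $0<h\le n^{-a}$ for some $a>0$.

3) The density $\pi$ is continuous and positive on $(0,\infty)$, and $\sigma^\gamma\log\pi(\sigma)\to-\beta$ as $\sigma\downarrow0$, where $\beta,\gamma>0$. We also allow "$\gamma=\infty$", meaning that $\pi$ is continuous, positive at each $\sigma_i^*$, and zero near the origin.

4) Each $\nu_K$ is bounded, and one of the following holds.
   - **(F)** Each $\nu_K$ is bounded away from zero on $\mathcal Q_K$.
   - **(T)** Each $\nu_K$ vanishes outside $\mathcal Q_K^\epsilon$ for some $\epsilon>0$, and $\nu_{K^*}$ is bounded away from zero near $Q^*$. If $2K^*\le\overline K$, then $\nu_{2K^*}$ is bounded away from zero near the matrix with entries $q_{(i,\pm),(j,\pm)}=q^*_{ij}/2$.

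Inverse-gamma variances have $\gamma=2$. Flat Dirichlet rows satisfy (F), and (T) corresponds to Condition 7) of CFK.

The constants are expressed through
$$G(\rho)=\sup_{u\in\mathbb R,\ \omega>0}\Big\{\sum_{l\in\mathbb Z}\log\big(1+\omega\rho\,\varphi(\rho(l-u))\big)-\omega\Big\},$$
$$c_\gamma=\inf_{\rho>0}\frac{\rho^\gamma}{G(\rho)},\qquad \Psi(y)=\sup_{\rho>0}\{yG(\rho)-\rho^\gamma\}.$$
Lemma 5 shows that $0<c_\gamma<\infty$ and that $\Psi(y)>0$ exactly when $y>c_\gamma$. Finally, put
$$\overline f=\max_x f^*(x),\qquad \underline f=\max_{D}\max_x\sum_{i\in D}\mu_i^*f(x|\theta_i^*),$$
where $D$ ranges over sets of states having identical rows in $Q^*$. Then $\overline f/K^*\le\underline f\le\overline f$, and $\underline f=\overline f$ for independent data.

**Theorem 1.** *Assume conditions 1)–4) with (F) and $\gamma<\infty$, and let $\tau_n=nh^{1+\gamma}/\beta$.*

*1) If $\limsup\tau_n<c_\gamma/\overline f$ and $nh^8=o(\log n)$, then $P(\hat K_n=K^*)\to1$. For $\gamma\le7$ the second hypothesis follows from the first.*

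*2) If $\liminf\tau_n>c_\gamma/\underline f$, then $P(\hat K_n>K^*)\to1$. If in addition $\underline f=\overline f$ or $\tau_n\to\infty$, then $P(\hat K_n=\overline K)\to1$.*

*3) Let $K>K^*$. If $\tau_n\to\tau\in(0,\infty)$, then*
$$\Psi(\tau\underline f)-o_P(1)\le\frac{h^\gamma}{\beta(K-K^*)}\log\frac{p_K}{p_{K^*}}\le\Psi(\tau\overline f)+o_P(1).\tag{1}$$
*If $\tau_n\to\infty$, then*
$$\log\frac{p_K}{p_{K^*}}=(1+o_P(1))\,(K-K^*)\,\gamma^{-1}\overline f\,nh\log\tau_n.\tag{2}$$

**Theorem 2.** *Assume conditions 1)–4).*

*1) If $nh^8=o(\log n)$, and either $7<\gamma\le\infty$ or (T) holds, then $P(\hat K_n=K^*)\to1$.*

*2) If $nh^8/\log n\to\infty$ and $\overline K\ge2K^*$, then $P(\hat K_n>K^*)\to1$. This holds for every $\gamma\le\infty$, under both (F) and (T).*

**Remark.** With inverse-gamma variances and $\overline K\ge2K^*$, the critical sample size is of order $h^{-3}$ under (F) and $h^{-8}\log(1/h)$ under (T). The truncation in the theory of CFK therefore has a polynomial effect on robustness.

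**Remark.** When $\underline f<\overline f$, Theorem 1 gives the exact exponent but only brackets the constant. In the equal-variance simulation designs of CFK, $\overline f/\underline f\le\sum_le^{-l^2/2\sigma^2}$. This is below $1.01$ for $\sigma\le0.3$ and below $1.28$ for $\sigma\le0.5$.

### 3.2 Illustration of the Proof Strategy

This subsection is informal. Take $K^*=1$, and add a state of width $h/\rho$ and weight $\omega hf^*(x)$, centred at offset $uh$ from a grid point near $x$. Each nearby grid point carries about $nhf^*(x)$ observations. The density at the $l$-th point is multiplied by $1+\omega\rho\varphi(\rho(l-u))$, and the weight taken from the true state costs $n\omega hf^*(x)$. The best net gain is
$$nh\overline f\,G(\rho)-\beta(\rho/h)^\gamma,$$
which explains (1).

For Theorem 2, rounding acts on smooth statistics like adding uniform noise, whose fourth cumulant is $-h^4/120$. A normal state absorbs the change in variance but not this cumulant, and loses of order $nh^8$ in log-likelihood. Two states absorb both, at a cost of order $\log n$.

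The main task is to show that no other fit does better, including fits whose chains mix arbitrarily slowly. There are three steps.

- States much wider than $h$ define almost exact probability laws on the grid, so tests control them.
- For narrow states, conditioning on the hidden path reduces any HMM to a mixture.
- A mixture of boundedly many normals that fits the data cannot have a narrow dip under a spike, so $G$ is the largest possible gain.

### 3.3 Connections with Mixture Models

For the version of the estimator that ignores dependence, the constant is exact for every true HMM satisfying condition 1).

**Corollary 3.** *Assume conditions 1)–3) with $\gamma<\infty$. Suppose that under the prior all rows of $Q$ equal one vector, whose density on the simplex is bounded and bounded away from zero. Then Theorem 1 holds with $\underline f$ replaced by $\overline f$. In particular, for $\gamma\le7$ the limit of $\hat K_n$ jumps from $K^*$ to $\overline K$ as $\lim nh^{1+\gamma}$ crosses $\beta c_\gamma/\overline f$.*

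## 4 Discussion on Priors and a Remedy

Take $u=0$ and keep only the term $l=0$ in $G$. This gives $G(\sqrt{2\pi}\,x)\ge\log x-1+1/x$ for $x\ge1$, and $x=2.4$ yields $c_2<124$.

A scaled inverse chi-squared prior with $\nu$ degrees of freedom and scale $s^2$ has $\beta=\nu s^2/2$. For standard normal data, $\nu=3$ and $s=1/3$ are close to the default of CFK for two states. The asymptotic threshold is then below $n=52/h^3$, which is $52{,}000$ for data recorded to one decimal.

The failures come from evaluating a density at rounded values. The set observations of Fernández and Steel (1999) remove both.

**Proposition 4.** *Assume conditions 1)–4). If $f(z|\theta)$ is replaced in the likelihood by $\int_{z-h/2}^{z+h/2}f(y|\theta)\,dy$, then $P(\hat K_n=K^*)\to1$.*

## 5 Conclusions

Under our conditions, inverse-gamma variances with flat Dirichlet rows tolerate a mesh of order $n^{-1/3}$ and no more. Strengthening the priors within our class raises this to $(\log n/n)^{1/8}$, and no further when $\overline K\ge2K^*$. We have not determined the exact constant when $\underline f<\overline f$, nor whether Theorem 2, part 2), holds for all $\overline K>K^*$. Data-dependent hyperparameters are not covered.

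## Appendix A. Proofs of the Theorems

### A.1 Key Lemmas

Positive constants $c,C,\zeta$ do not depend on $n$ or on the fitted parameter, and inequalities are for large $n$. Put $L=\log(1/h)$ and $\Delta=K^*(K^*+1)$. Since $n\le e^{L/a}$, the quantity $e^{-cL^2}$ is smaller than every power of $h/n$.

Let $f_i^h(z)=h^{-1}\int_{z-h/2}^{z+h/2}f(y|\theta_i^*)\,dy$. Then $Z=Z_{1:n}$ is an HMM with emission probabilities $hf_i^h(z)$. Write $P_h$ for its probability mass function. The estimator maximizes
$$B_K=h^np_K/P_h(Z).$$
Call a state *narrow* if $\sigma<hL$, and *wide* otherwise. Write $B_K=B_K^{\rm w}+B_K^{\rm n}$, where $B_K^{\rm w}$ is the contribution of parameters with only wide states.

For wide $\theta$ and bounded $s$, Poisson summation gives
$$\sum_{z\in h\mathbb Z}hf(z|\theta)e^{\mathrm isz}=e^{\mathrm ism-s^2\sigma^2/2}+O(e^{-L^2}).\tag{3}$$
The same formula holds for cell probabilities, with the main term multiplied by $\operatorname{sinc}(sh/2)=\sin(sh/2)/(sh/2)$.

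Hence, if all states are wide, $h^np(z_{1:n}|\boldsymbol\phi)\le2\tilde P_{\boldsymbol\phi}(z_{1:n})$, where $\tilde P_{\boldsymbol\phi}$ is the HMM on the grid with normalized emissions. Also, for any $\mathcal E\subset(h\mathbb Z)^n$,
$$E\Big[\frac{h^np(Z|\boldsymbol\phi)}{P_h(Z)};\,Z\in\mathcal E\Big]=\sum_{z_{1:n}\in\mathcal E}h^np(z_{1:n}|\boldsymbol\phi).\tag{4}$$

**Lemma 5.** *For $\gamma<\infty$ we have $0<c_\gamma<\infty$. The function $\Psi$ is finite, continuous and nonnegative, and vanishes exactly for $y\le c_\gamma$. As $y\to\infty$, $\Psi(y)\le(1+o(1))\gamma^{-1}y\log y$.*

**Lemma 6 (lower bounds).**

*(a) $\log B_{K^*}\ge-\frac\Delta2\log n-O_P(1+nh^8)$.*

*(b) If $2K^*\le\overline K$, then $\log B_{2K^*}\ge-O_P(L+nh^{12})$.*

*(c) Assume (F), $\gamma<\infty$ and $d=K-K^*>0$. If $\tau_n\to\tau\in(0,\infty)$, then $\log B_K\ge\beta h^{-\gamma}\{d\,\Psi(\tau\underline f)-o_P(1)\}$. If $\tau_n\to\infty$, then $\log B_K\ge(1-o_P(1))\,d\gamma^{-1}\overline fnh\log\tau_n$.*

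**Lemma 7 (narrow states).** *Let $\gamma<\infty$ and $0<\eta<1/2$. With probability tending to one, the following hold.*

*(a) For $K>K^*$,*
$$\log B_K^{\rm n}\le(K-K^*)\beta h^{-\gamma}\,\Psi\Big(\frac{\tau_n\overline f}{1-2\eta}\Big)-\frac{\eta\beta}2(hL)^{-\gamma}+nh^{1+\zeta}.$$

*(b) If $K\le K^*$ or (T) holds, then $\log B_K^{\rm n}\le-nh-\frac{\eta\beta}2(hL)^{-\gamma}$.*

**Lemma 8 (wide states).**

*(a) $B_{K^*}^{\rm w}=O_P(1)$, and $B_K^{\rm w}=O_P(n^{-\Delta/2-c})$ for $K\ne K^*$.*

*(b) If $nh^8\to\infty$ and $K\le K^*$, then $B_K^{\rm w}=O_P(e^{-cnh^8})$.*

When $\gamma=\infty$, we have $B_K^{\rm n}=0$ for large $n$.

### A.2 Proof of Consistency

We prove part 1) of both theorems. Lemma 6(a) gives $\log B_{K^*}\ge-(\Delta/2+o_P(1))\log n$. By Lemma 8(a), $B_K^{\rm w}/B_{K^*}\to0$ in probability for $K\neq K^*$. It remains to treat $B_K^{\rm n}$ for $\gamma<\infty$.

In Theorem 1, choose $\eta$ so small that the $\Psi$ term in Lemma 7(a) vanishes for large $n$. Since $nh^{1+\zeta}=O(h^{\zeta-\gamma})$, Lemma 7 gives, for every $K$,
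$$\log B_K^{\rm n}\le-c(hL)^{-\gamma}\le-cn^{a\gamma/2}$$
with probability tending to one. This suffices.

Under (T), the same bound follows from Lemma 7(b). Under (F) with $7<\gamma<\infty$, the hypothesis $nh^8=o(\log n)$ gives $\tau_n\to0$, so Theorem 1 applies. ∎

### A.3 Proof of Overestimation

In parts 2) and 3) of Theorem 1, $nh\ge ch^{-\gamma}$. Lemmas 7(b) and 8(a) give $B_K=O_P(1)$ for $K\le K^*$. Together with Lemma 6(a), this gives $\log B_{K^*}=o_P(nh)$.

The lower bounds in (1) and (2) now follow from Lemma 6(c). The upper bounds follow from Lemmas 5, 7(a) and 8(a) on letting $\eta\downarrow0$. Part 2) follows by passing to subsequences along which $\tau_n$ converges in $(c_\gamma/\underline f,\infty]$.

In Theorem 2, part 2), we have $L\le\log n$, so Lemma 6(b) gives $\log B_{2K^*}\ge-o_P(nh^8)$. For $K\le K^*$, Lemmas 7(b) and 8(b) give $\log B_K\le-cnh^8+O_P(1)$. ∎

## Appendix B. Proofs of the Lemmas and Remaining Results

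### B.1 Proof of Lemma 5

We may take $|u|\le1/2$. Write $\kappa_l=\rho\varphi(\rho(l-u))$, and recall that $\log(1+x)\le\min(x,\sqrt x)$.

For $\rho\ge1$, we have $\sum_{l\ne0}\sqrt{\kappa_l}\le C$. The expression defining $G$ is then at most $\log\rho+\log(1+\omega)+C\sqrt\omega-\omega$. Hence $G(\rho)\le\log\rho+C$.

For $\rho\le1$, we have $\sum_l\sqrt{\kappa_l}\le C\rho^{-1/2}$, so only $\omega\le C/\rho$ matters. By Poisson summation the expression is at most $\omega(\sum_l\kappa_l-1)\le C\rho^{-1}e^{-2\pi^2/\rho^2}$.

Also $G\ge0$, and $G(\rho)>0$ for large $\rho$ by Section 4. All claims follow, with continuity coming from the convexity of $\Psi$. ∎

### B.2 Proof of Lemma 6

For $Q\in\mathcal Q_{K^*}$ and positive functions $g=(g_1,\dots,g_{K^*})$, let $p^{Q,g}$ be the likelihood with these emission functions. Put
$$R(Q,g)=\frac{P_Q(X_{1:n})}{P_{Q^*}(X_{1:n})}\prod_t\frac{g_{X_t}(Z_t)}{f^h_{X_t}(Z_t)}.$$
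Since $R/E[R|Z]$ has mean one,
$$\log\frac{h^np^{Q,g}(Z)}{P_h(Z)}=\log E[R|Z]\ge\log R-O_P(1).\tag{5}$$

*Step 1: matching moments.* Let $U$ be uniform on $[-1/2,1/2]$, so that $f_i^h(z)=Ef(z-hU|\theta_i^*)$. Let $V_4\sim N(0,1/12)$. Let $V_6$ be the equal mixture of $N(\pm\delta,1/12-\delta^2)$, where $\delta^4=1/240$.

Then $V_r$ and $U$ have the same first $r-1$ moments, because the fourth cumulant of $U$ is $-1/120=-2\delta^4$. Put $g_i^{(r)}(z)=Ef(z-hV_r|\theta_i^*)$. Thus $g_i^{(4)}=f(\cdot|\theta_i^h)$ with $\theta_i^h=(m_i^*,(\sigma_i^{*2}+h^2/12)^{1/2})$, and $g_i^{(6)}$ is an equal mixture of two normal densities.

Let $y=(z-m_i^*)/\sigma_i^*$. The $r$-th derivative of $f(z|\theta_i^*)$ is $O(e^{-0.45y^2})$, and $0.45(y-v)^2\ge0.4y^2-3.6v^2$ for all $v$. Taylor's theorem therefore gives the first of the bounds
$$|f_i^h(z)-g_i^{(r)}(z)|\le Ch^re^{-0.4y^2},\qquad g_i^{(r)}(z)\ge ce^{-0.6y^2},$$
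and the second is immediate. By $\log x\le x-1$ and (3), for $g_i=g_i^{(r)}$,
$$\sum_zhf_i^h\log\frac{f_i^h}{g_i}\le\sum_zh\frac{(f_i^h-g_i)^2}{g_i}+O(e^{-L^2})\le Ch^{2r}.$$
Also $E(\log R)^+\le ER\le2$ by (3). Hence
$$E\big(\log R(Q^*,g^{(r)})\big)^-\le C(1+nh^{2r}).\tag{6}$$

*Step 2: part (a).* Let $\mathcal U$ be the ball of radius $n^{-1/2}$ about $(Q^*;\theta^h_1,\dots,\theta_{K^*}^h)$. Its prior mass is at least $cn^{-\Delta/2}$.

On $\mathcal U$, Step 1 applies with $h^4+n^{-1/2}$ in place of $h^4$, and the Kullback–Leibler divergence between the laws of the hidden paths is $O(1)$. So $E(\log R)^-\le C(1+nh^8)$ uniformly on $\mathcal U$. By Jensen's inequality, $\log B_{K^*}-\log\Pi_{K^*}(\mathcal U)$ is at least the prior average over $\mathcal U$ of $-E[(\log R)^-|Z]$. Markov's inequality gives (a).

*Step 3: from one parameter to the integral.* With probability tending to one, $\max_t|Z_t|\le L$. Suppose $\boldsymbol\phi$ has bounded means and variances, and all $q_{kl},\sigma_k\ge h^A$ for a constant $A$.

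On a ball of radius $h^{A'}$ about $\boldsymbol\phi$, with $A'$ large, each transition or emission factor changes by a factor $e^{O(1/n)}$. The initial probabilities remain at least $h^A/2$. For the parameters used below, it follows that
$$\log p_K\ge\log p(Z|\boldsymbol\phi)-O(L)-(1+o(1))\beta\sum_{k\ \rm narrow}\sigma_k^{-\gamma}.\tag{7}$$

The function $p^{Q^*,g^{(6)}}$ is the likelihood of a $2K^*$-state HMM with transition probabilities $q_{ij}^*/2$. So (5)–(7) prove (b).

*Step 4: part (c).* Fix a point $x$, a nonempty set $D$ of true states, a row $\bar q$ of $Q^*$, and numbers $u$, $\omega>0$ and $l_0\ge0$. Let $\rho$ be fixed or equal to $\tau_n^{1/\gamma}$. Put
$$\lambda=\min_{j\in D,\ i}\bar q_i/q^*_{ji},\qquad w_j=\omega hf(x|\theta_j^*)1_{j\in D}.$$
Choose grid points $z^{(1)},\dots,z^{(d)}$ tending to $x$ and more than $2l_0h$ apart. Give true state $j$ the parameter $\theta_j^h$, and add $d$ states with parameters $\theta^{(k)}=(z^{(k)}+uh,\,h/\rho)$.

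Define a transition in two stages. First draw a true state $j$, using the row $q^*_{i\cdot}$ from true state $i$ and the row $\bar q$ from an added state. Then divert to each added state with probability $w_j$, and otherwise go to $j$. All resulting transition probabilities are at least $ch$.

A diversion requires $j\in D$, and then $\bar q\ge\lambda q^*_{j\cdot}$ entrywise. Summing over the first-stage draws shows that $p(Z|\boldsymbol\phi)\ge c\,p^{Q^*,g}(Z)$, where
$$g_j=(1-dw_j)f(\cdot|\theta_j^h)+\lambda w_j\sum_{k=1}^df(\cdot|\theta^{(k)}).$$

Let $F=\sum_{j\in D}\mu_j^*f(x|\theta_j^*)$. Since $nh\to\infty$, for each $k$ and $|l|\le l_0$ there are $(1+o_P(1))nhF$ times $t$ with $X_t\in D$ and $Z_t=z^{(k)}+lh$. At all other times, discard the second term of $g_j$. Using (5)–(7) and $L+nh^8=o(nh)$, we obtain
$$\frac{\log B_K}d\ge nhF\Big\{(1-o_P(1))\sum_{|l|\le l_0}\log\big(1+\lambda\omega\rho\varphi(\rho(l-u))\big)-\omega-o_P(1)\Big\}-(1+o(1))\beta\Big(\frac\rho h\Big)^\gamma.$$

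If $\tau_n\to\tau$, take $D$ and $x$ attaining $\underline f$, and let $\bar q$ be the common row of $D$. Then $\lambda=1$, and we optimize over $\rho,u,\omega,l_0$.

If $\tau_n\to\infty$, let $D$ contain all states and let $x$ maximize $f^*$. Take $u=l_0=0$, $\omega=1$ and $\rho=\tau_n^{1/\gamma}$. The last term is then $(1+o(1))nh$, and the claim follows. ∎

### B.3 Proof of Lemma 7

Put $T=nh+h^{-\gamma}$ and fix $0<\zeta_1<\min(1,\gamma/2)$. Let $N(z)$ count the observations equal to $z$. Let $F_n$ be their empirical distribution function and $F^*$ the distribution function of $f^*$. Define $\mathcal E$ by three requirements:

- $\max_t|z_t|\le L$;
- $N(z)\le nhf^*(z)+h^{\zeta_1}T$ for all $z$;
- if $nh\ge1$, then $\|F_n-F^*\|_\infty\le h^{1/4}$.

This set is invariant under permutations of the observations, and $P(Z\in\mathcal E)\to1$. The first requirement follows from normal tails. For the second, condition on the hidden path, whose state counts are within $\sqrt nL$ of $n\mu^*$ with probability tending to one. Bernstein's inequality and a union bound over $|z|\le L$ give
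$$N(z)\le nhf^*(z)+C(nh^2+L\sqrt{nh}+L^2).$$
For the third, the Dvoretzky–Kiefer–Wolfowitz inequality within each state gives $\|F_n-F^*\|_\infty=O_P(n^{-1/2}+h)$.

Let $M(\boldsymbol\phi)$ denote the sum in (4).

*Step 1: integration over the prior.* The grid mass $\sum_zhf(z|\theta)$ is at most $1+h/\sigma$. So parameters with $\min_k\sigma_k<e^{-L^2}$ contribute to $\int M\,d\Pi_K$ at most
$$K\int_0^{e^{-L^2}}\sigma^{-n}e^{-\beta\sigma^{-\gamma}/2}\,d\sigma\le\exp(-e^{\gamma L^2/2}),$$
which is negligible.

Assume from now on that all $\sigma_k\ge e^{-L^2}$ and that the set $S$ of narrow states is nonempty. We shall prove, for a small $\zeta>0$, that
$$\log M(\boldsymbol\phi)\le nh\overline f\sum_{k\in S}G(h/\sigma_k)+h^\zeta T,\tag{8}$$
$$\log M(\boldsymbol\phi)\le-nh+h^{\zeta-\gamma}\quad\text{if }|S|>K-K^*\text{ or }Q\in\mathcal Q_K^\epsilon.\tag{9}$$

These bounds imply the lemma. Indeed, for narrow $\sigma$,
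$$\log\pi(\sigma)\le-(1-2\eta)\beta\sigma^{-\gamma}-\eta\beta(hL)^{-\gamma},$$
$$nh\overline fG(h/\sigma)-(1-2\eta)\beta\sigma^{-\gamma}\le\beta h^{-\gamma}\Psi\big(\tau_n\overline f/(1-2\eta)\big).$$
Integrate (9) where it applies and (8) elsewhere. Then use (4), Markov's inequality and $h^{\zeta-\gamma}=o((hL)^{-\gamma})$.

*Step 2: reduction to mixtures.* Fix a hidden path $x_{1:n}$ with state frequencies $w=(w_k)$. Put
$$f_k=f(\cdot|\theta_k),\qquad g=\sum_kw_kf_k,\qquad M_w=\sum_{z_{1:n}\in\mathcal E}\prod_thg(z_t).$$
By permutation invariance, $\sum_{\mathcal E}\prod_thf_{x_t}(z_t)$ depends on the path only through $w$. An independent sample from $w$ has frequencies exactly $w$ with probability at least $(n+1)^{-K}$ (Cover and Thomas, 2006, Section 11.1). Therefore
$$M(\boldsymbol\phi)\le(n+1)^K\sum_{x_{1:n}}P_Q(x_{1:n})\,M_{w(x_{1:n})}.$$
The factor $(n+1)^K=e^{O(L)}$ is absorbed by the error terms in (8) and (9).

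*Step 3: a crude bound.* Put $w_S=\sum_{k\in S}w_k$, $g_0=\sum_{k\notin S}w_kf_k$ and $g_1=g_0+(h/n)1_{[-L,L]}$. By (3), the grid mass of $g_1$ is at most $1-w_S+1/n$.

Let $P_1$ be the law of $n$ independent draws from $g_1$, normalized on the grid, and let $F_1$ be the distribution function of one draw. Then
$$M_w\le P_1(\mathcal E)\exp\Big\{1+\max_{\mathcal E}\sum_{k\in S}(A_k-nw_k)\Big\},\qquad A_k=\sum_{|z|\le L}N(z)\log\Big(1+\frac{w_kf_k(z)}{g_1(z)}\Big).\tag{10}$$

Outside the window $|z-m_k|\le hL^2$ we have $f_k(z)\le h^{-1}e^{-L^2/2}$. These points contribute at most $1$ to $A_k$. The window contains at most $3L^2$ grid points, and each logarithm is at most $2L^2$. Hence
$$A_k\le CL^4(nh+h^{\zeta_1-\gamma}).\tag{11}$$

Call $w$ *fitting* if $nh\ge1$, $w_S<h^{1/4}$ and $\|F_1-F^*\|_\infty\le2h^{1/4}$. If $nh\ge1$ and $w$ is not fitting, then $e^{-nw_S}P_1(\mathcal E)\le2e^{-nh^{1/2}}$ by Hoeffding's inequality. So, whether or not $nh\ge1$, every $w$ that is not fitting satisfies
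$$\log M_w\le-nh+CL^4h^{\zeta_1-\gamma}.\tag{12}$$

If $Q\in\mathcal Q_K^\epsilon$, then $nw_S$ stochastically dominates a binomial $(n,\epsilon)$ variable. The paths with fitting $w$ then have probability at most $e^{-cn}$, and (10)–(12) give (9) in this case.

*Step 4: the background has no dips.* Let $w$ be fitting. For every interval $I$,
$$\Big|\sum_{z\in I\cap h\mathbb Z}hg_0(z)-\int_If^*\Big|\le Ch^{1/4}.\tag{13}$$
Put $b_j=h^{6^{-j}/4}$. One of the intervals $[b_{j-1},b_j)$, $1\le j\le\overline K+1$, contains no $\sigma_k$. Write it as $[b^6,b)$.

A wide state with $\sigma_k<b^6$ has grid mass at least $1/2$ on $[m_k-2\sigma_k,m_k+2\sigma_k]$. So (13) forces $w_k\le Cb^6$. Remove these states from $g_0$ and call the remainder $g_2$.

The function $g_2$ has Lipschitz constant at most $b^{-2}$, and its grid sums differ from its integrals by $O(h/b)$. Applying (13) to $I=[y,y+b^3]$ gives $|\int_I(g_2-f^*)|\le Cb^6$ for every $y$. Consequently
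$$\|g_2-f^*\|_\infty\le Cb\le Ch^{\zeta_2},\qquad\zeta_2=6^{-\overline K-1}/4.\tag{14}$$

It follows that $g_2$ has at least $K^*$ components. Otherwise, pass to a subsequence along which each weighted component converges vaguely to zero, or to a multiple of a normal law or of a point mass. This would express $f^*$ with fewer than $K^*$ normal components, contradicting their linear independence.

Thus no $w$ is fitting when $|S|>K-K^*$, and (12) completes the proof of (9).

*Step 5: the sharp bound.* Let $w$ be fitting, let $k\in S$, and put $y=f^*(m_k)$. On the window about $m_k$ we have $N(z)\le nhy+2h^{\zeta_1}T$, and (14) gives $g_1(z)\ge y-Ch^{\zeta_2}$.

If $y\le h^{\zeta_2/2}$, counting as in (11) gives $A_k\le CL^4(h^{\zeta_2/2}+h^{\zeta_1})T$. Otherwise, replacing $g_1(z)$ by $y$ lowers each logarithm by at most $Ch^{\zeta_2/2}$. Then
$$A_k-nw_k\le nhy\Big\{\sum_{z\in h\mathbb Z}\log\Big(1+\frac{w_kf_k(z)}y\Big)-\frac{w_k}{hy}\Big\}+CL^4(h^{\zeta_2/2}+h^{\zeta_1})T.$$
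The expression in braces is at most $G(h/\sigma_k)$, as one sees by taking $\omega=w_k/(hy)$ and $u=m_k/h$. Since $y\le\overline f$, bounds (10) and (12) give (8) for any $\zeta<\min(\zeta_1,\zeta_2/2)$. ∎

### B.4 Proof of Lemma 8

*Step 1: trigonometric moments.* Fix $s>0$ with $s|m_i^*-m_j^*|<2\pi$ for all $i,j$. Map $\theta$ to
$$\xi=(\alpha,v)=(e^{\mathrm ism},e^{-s^2\sigma^2/2})$$
in the compact set $\Xi=\{|\alpha|=1\}\times[0,1]$. The true points $\xi_i^*$ are distinct. Near each of them we use $\theta$ as a local coordinate, and the prior law of $\xi$ has bounded density there.

For a trigonometric polynomial $\psi$ of period $2\pi/s$, write $\psi[\xi]=\int\psi f(\cdot|\theta)$. For $\psi(y)=e^{\mathrm ijsy}$ this is $\alpha^jv^{j^2}$, so $\psi[\cdot]$ extends polynomially to $\Xi$. We need one independence fact:

> (I) If the points $(\alpha_k,v_k)$ are distinct with $v_k>0$, and polynomials $P_k$ satisfy $\sum_kP_k(j)\alpha_k^jv_k^{j^2}=0$ for all $j\ge1$, then every $P_k$ is zero.

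To prove it, suppose some $P_k$ is nonzero. Divide by $v^{j^2}$ for the largest $v$ occurring with a nonzero polynomial, and then by the highest accompanying power of $j$. This gives $\sum c_k\alpha_k^j\to0$ with distinct $\alpha_k$ and nonzero $c_k$. Averaging against $\alpha_k^{-j}$ gives a contradiction.

For $w$ in the simplex and $\xi\in\Xi^K$, put
$$\mathsf m(w,\xi)=\Big(\sum_kw_k\alpha_k^jv_k^{j^2}\Big)_{1\le j\le J},\qquad\mathsf m^*=\mathsf m(\mu^*,\xi^*).$$
Take $J$ large enough for the following three properties.

(i) For $K\le\overline K$, the equation $\mathsf m(w,\xi)=\mathsf m^*$ implies $\sum_kw_k\delta_{\xi_k}=\sum_i\mu_i^*\delta_{\xi_i^*}$. Indeed, by Hilbert's basis theorem finitely many of these polynomial equations imply all of them. Then (I) identifies the measure on $\{v>0\}$, which leaves no mass for $\{v=0\}$.

(ii) There are real trigonometric polynomials $\psi_i,\psi_{i1},\psi_{i2}$ of degree at most $J$ with the following behaviour at each $\xi_j^*$. The function $\psi_i[\cdot]$ has value $\delta_{ij}$. The pair $(\psi_{i1}[\cdot],\psi_{i2}[\cdot])$ has value $0$ and Jacobian $\delta_{ij}I_2$. This follows from (I) by duality.

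(iii) The partial derivatives of $\mathsf m$ at $(\mu^*,\xi^*)$, together with the vector $\mathsf k=(j^4\mathsf m_j^*)_{j\le J}$, are linearly independent. This also follows from (I).

The Łojasiewicz inequality states that, for continuous semialgebraic functions $H_1,H_2$ on a compact semialgebraic set with $\{H_1=0\}\subset\{H_2=0\}$, one has $|H_2|\le C|H_1|^\chi$ for some $\chi>0$ (Bochnak, Coste and Roy, 1998, Corollary 2.6.7). By (i), for every $k$,
$$\min\{w_k,\ \min_i|\xi_k-\xi_i^*|\}\le C|\mathsf m(w,\xi)-\mathsf m^*|^\chi.\tag{15}$$

*Step 2: a test that needs no mixing of the fitted chain.* Put $r_n=\log n/\sqrt n$. Let $\mathsf m^h$ and $\mathsf c^h$ be the true means of $(e^{\mathrm ijsZ_1})_{j\le J}$ and $(\psi_i(Z_1)\psi_j(Z_2))_{i,j\le K^*}$. By (3), $\mathsf m^h=\mathsf m^*+O(h^2)$.

Let $\mathcal E'$ be the event that the corresponding time averages are within $r_n$ of these means. Their variances are $O(1/n)$, so $P(Z\in\mathcal E')\to1$.

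Under $\tilde P_{\boldsymbol\phi}$, let $w$ be the empirical frequencies of the hidden states. The number of transitions from $k$ to $l$, minus $q_{kl}$ times the number of steps taken from $k$, is a martingale with bounded increments. Apply Azuma's inequality to it, and the bounded differences inequality to the emissions given the path. Outside an event of probability $Ce^{-c\log^2n}$, we have $|wQ-w|\le Cr_n$, and the two time averages are within $Cr_n$ of $\mathsf m(w,\xi)$ and of
$$\mathsf c_{ij}(w,Q,\xi)=\sum_{k,l}w_kq_{kl}\,\psi_i[\xi_k]\,\psi_j[\xi_l].$$

Let $\mathcal V(r)$ be the set of $(w,Q,\xi)$ for which $|wQ-w|$, $|\mathsf m-\mathsf m^h|$ and $|\mathsf c-\mathsf c^h|$ are all at most $r$. We have shown that $\tilde P_{\boldsymbol\phi}(\mathcal E')\le Ce^{-c\log^2n}$ unless $(Q,\xi)$ lies in the projection $\mathcal N$ of $\mathcal V(Cr_n)$. By (4),
$$E[B_K^{\rm w};Z\in\mathcal E']\le2\Pi_K(\mathcal N)+Ce^{-c\log^2n}.\tag{16}$$
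For $K<K^*$, compactness and (i) show that $\mathcal N$ is eventually empty. For $K=K^*$, we only need $EB_K^{\rm w}\le2$.

*Step 3: the prior mass for $K>K^*$.* The constraints are Lipschitz in $w$. Hence
$$r_n^{K-1}\,\Pi_K(\mathcal N)\le C\,(\mathrm{Leb}\otimes\Pi_K)\big(\mathcal V(C'r_n)\big).\tag{17}$$
By compactness, it suffices to bound the right side near each point with $\mathsf m=\mathsf m^*$, allowing $Q$ on the boundary. By (i), we may relabel so that $w_i>0$ and $\xi_i=\xi_i^*$ for $i\le K^*$ at this point.

For $i\le K^*$, replace $(w_i,q_{i\cdot})$ by the flows $a_{il}=w_iq_{il}$, and eliminate $a_{11}$ using $\sum_kw_k=1$. This is a smooth change of coordinates with smooth inverse. Pair the following variables with constraints.

| Variables | Constrained functions | Number |
|---|---|---|
| $a_{1l}$, $l>K^*$ | $(wQ-w)_l$, $l>K^*$ | $K-K^*$ |
| $\theta_i$, $i\le K^*$ | $\sum_kw_k\psi_{i1}[\xi_k]$ and $\sum_kw_k\psi_{i2}[\xi_k]$ | $2K^*$ |
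| $a_{ij}$, $i,j\le K^*$, $(i,j)\ne(1,1)$ | $\mathsf c_{ij}$, $(i,j)\ne(1,1)$ | $K^{*2}-1$ |

The functions in the second row are affine in $\mathsf m$. So every listed function varies by $O(r_n)$ on $\mathcal V(C'r_n)$. There are $K-1+\Delta$ of them.

Hold all other coordinates fixed. The first row of functions depends only on the first row of variables. By (ii), the second row has zero derivative in the flows at the base point. The Jacobian there is thus block triangular, with diagonal blocks $I$, $\operatorname{diag}(w_iI_2)$ and $I$.

On a small neighbourhood, the map is therefore injective with a Lipschitz inverse, uniformly in the fixed coordinates. Each section of $\mathcal V(C'r_n)$ has volume $O(r_n^{K-1+\Delta})$.

The fixed coordinates include $(w_K,\xi_K)$. By (15), this pair lies in a set of measure $O((r_n+h^2)^\chi)$. Since the prior densities involved are bounded, (17) gives
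$$\Pi_K(\mathcal N)\le Cr_n^\Delta(r_n+h^2)^\chi\le n^{-\Delta/2-c}.$$
With (16), this proves (a).

*Step 4: part (b).* We have $\log\operatorname{sinc}(x/2)=-x^2/24-x^4/2880+O(x^6)$. Writing $\xi^h$ for the image of $(\theta_i^h)_i$, formula (3) gives
$$\mathsf m^h=\mathsf m(\mu^*,\xi^h)-\frac{s^4h^4}{2880}\,\mathsf k+O(h^6).$$

We claim that $|\mathsf m(w,\xi)-\mathsf m^h|\ge c_0h^4$ for some $c_0>0$ and all mixtures with at most $K^*$ components. Suppose instead that this distance is $o(h^4)$ along a sequence. By (i), after relabelling, $(w,\xi)\to(\mu^*,\xi^*)$. Let $\mathsf d$ be the coordinate difference between $(w,\xi)$ and $(\mu^*,\xi^h)$. Then
$$D\mathsf m\,\mathsf d+\frac{s^4h^4}{2880}\,\mathsf k=o(|\mathsf d|+h^4),$$
which contradicts (iii).

Consider the event that the empirical trigonometric moments are within $c_0h^4/2$ of $\mathsf m^h$. Its true probability tends to one, because $nh^8\to\infty$. Under any $\tilde P_{\boldsymbol\phi}$ with at most $K^*$ states, all wide, its probability is at most $Ce^{-cnh^8}$, by the claim and Hoeffding's inequality given the hidden path. Now (4) proves (b). ∎

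### B.5 Proof of Corollary 3

The mixture marginal likelihoods are symmetric functions of the observations. Given the hidden state counts, their joint law does not depend on $Q^*$.

Under $Q^*$, the counts are $n\mu^*+O_P(\sqrt n)$, and each value has probability $O(n^{-(K^*-1)/2})$. To see the latter, condition on the states at even times. The states at odd times are then independent, and each has a law containing a fixed positive multiple of the uniform law. Except with exponentially small probability, at least $cn$ of them are uniform draws, and the multinomial bound applies.

Multinomial$(n,\mu^*)$ probabilities within $M\sqrt n$ of the mean are at least $c_Mn^{-(K^*-1)/2}$. So symmetric events whose probability vanishes for independent data also have vanishing probability under $Q^*$. We may therefore assume that all rows of $Q^*$ equal $\mu^*$.

Now repeat the proofs with $\Delta=3K^*-1$. Lemma 6(a) uses a ball in the mixture parameter space. The matrix constructed for Lemma 6(c) has equal rows, and Lemma 7 is unchanged.

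In Lemma 8(a), the constraint on $wQ-w$ puts $w$ within $Cr_n$ of the common row $q$. Thus $\mathcal N\subset\{|\mathsf m(q,\xi)-\mathsf m^h|\le Cr_n\}$. Apply Step 3 directly to this set, with variables $\theta_1,\dots,\theta_{K^*}$ and $q_2,\dots,q_{K^*}$. Use the second row of the table, with $w=q$, and the functions $\sum_kq_k\psi_i[\xi_k]$ for $2\le i\le K^*$. By (ii), the Jacobian is again block triangular and invertible. With (15), this gives $\Pi_K(\mathcal N)\le n^{-\Delta/2-c}$, and Appendix A applies. ∎

### B.6 Proof of Proposition 4

The new likelihood is a probability mass function on the grid. Define $B_K$ as its prior integral divided by $P_h(Z)$. Then $EB_K^{\rm n}$ is the prior probability of a narrow state, which is at most $e^{-n^c}$.

Lemma 8(a) holds after replacing each $e^{\mathrm ijsy}$ in the test functions by $e^{\mathrm ijsy}/\operatorname{sinc}(jsh/2)$. Rounding cannot increase Kullback–Leibler divergence. So Step 2 of Lemma 6, with the ball centred at the true parameter, gives $\log B_{K^*}\ge-\frac\Delta2\log n-O_P(1)$. Consistency follows as in Section A.2. ∎
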